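# $(1+\varepsilon)$-class Classification without Representative Anomalies: One Score that Matches the Best ROC Curve in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Labelled anomalies are few, and future anomalies need not resemble them. We assume that only the normal class has a distribution, and let an adversary choose the anomalies one at a time. At a fixed false-alarm rate, we show that the minimax regret equals the value of an optimal stopping problem on normal data alone. For every model class of VC dimension $d$, we then construct a single anomaly score that competes, at all false-alarm rates at once, with a given one-class score and with the best two-class classifier in hindsight. At rate $(1+\delta)\alpha$ it misses only $O\big((d\log(2/\alpha)+\log(2/\delta))/\delta\big)$ more anomalies than they do at rate $\alpha$, however long the sequence is. The leading term is optimal. A finite-sample version needs only a two-class training oracle and uses relabelled normal data as synthetic anomalies.

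## 1. Introduction

A monitored system produces normal data in almost unlimited amounts, while its failures are rare, varied and sometimes deliberate. It is reasonable to treat the normal data as a sample from a distribution. It is much less reasonable to treat the anomalies this way.

One-class methods avoid the difficulty by ignoring recorded anomalies. They therefore keep missing anomalies that fall in a dense part of the normal class. Two-class methods use the labels, but their usual guarantees assume that training and test anomalies have the same distribution. With no distributional assumptions, learning requires finite Littlestone dimension (Littlestone, 1988), which fails even for thresholds on a line.

Borisyak et al. (2019) proposed $(1+\varepsilon)$-class classification (OPE), which trains a classifier on normal data, known anomalies and synthetic anomalies together. Their theorem describes the minimizer when the model is unrestricted and no anomalies are known. Their larger aim, supported by experiments, is a method whose ROC AUC is as good as that of both approaches even when anomalies are unrepresentative or change over time. We ask whether any method can guarantee this.

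**Contribution** We show that the answer is yes for every model class of finite VC dimension, with no assumption on the anomalies or on their overlap with the normal class.

- We determine the exact minimax regret at one false-alarm rate, for a general family of benchmarks (Theorem 1).
- We merge detectors built for different rates into one score at a cost that does not grow with time (Theorem 2).
- Our main result is a score without hyper-parameters whose whole ROC curve competes with the one-class curve, the best two-class curve in hindsight, and classifiers that change over time (Theorem 3).
- We give an oracle-efficient finite-sample version (Theorem 4) and matching lower bounds (Theorem 5).

**Notation** Let $P$ be the distribution of the normal class on $\mathcal X$, and let $z_1,z_2,\dots$ be independent samples from it. A *test* $f:\mathcal X\to[0,1]$ gives the probability of an alarm. Its *level*, or false-alarm rate, is $Pf=\mathbb E f(z_1)$. The letters $c,C$ denote positive absolute constants.

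The two-class model is a class $\mathcal H$ of $\{0,1\}$-valued tests of VC dimension at most $d$, where $d\ge1$. An example is the class of thresholded outputs of a ReLU network with a fixed architecture. We assume that all suprema are measurable, as they are for countable $\mathcal H$.

The one-class model is any fixed score $s_0:\mathcal X\to\mathbb R$, such as minus a density estimate. Its *threshold tests* are $\mathbb I[s_0>v]+\theta\,\mathbb I[s_0=v]$ with $v\in[-\infty,\infty]$ and $\theta\in[0,1]$. They are totally ordered pointwise. For each $\alpha\in(0,1]$ we fix one of level exactly $\alpha$ and call it $f^0_\alpha$. Let $\mathcal F$ be the convex hull of $\mathcal H$ and the threshold tests, and put $\mathcal F_\alpha=\{f\in\mathcal F:Pf\le\alpha\}$.

Time is counted in anomalies. Round $t$ proceeds as follows.

1. The learner fixes a randomized rule that gives each point a score $p\in[0,1]$, with small scores meaning suspicion. The rule is applied to all points that arrive in this round.
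2. An adversary chooses an anomaly $x_t$. It knows $P$, the past and the rule, but not the random choices of the current round.
3. The anomaly receives its score $p_t$ and is then reported to the learner as an anomaly.

A strategy is *valid* if, whatever the past, a fresh normal point gets $p\le\beta$ with probability at most $\beta$, for every $\beta$. Write
$$D_T(\beta)=\#\{t\le T:p_t\le\beta\}.$$
Then $\beta\mapsto D_T(\beta)/T$ is the learner's empirical ROC curve.

A *schedule* chooses at most $k$ disjoint intervals of rounds, uses one test from $\mathcal F_\alpha$ on each, and uses $f^0_\alpha$ elsewhere. Let $B_{\alpha,k}(x_{1:T})$ be the supremum of $\sum_{t\le T}f_t(x_t)$ over schedules $(f_t)$. So $B_{\alpha,0}$ counts the detections of the one-class method, and $B_{\alpha,1}$ is at least the count of the best two-class test of level $\alpha$ in hindsight. Larger $k$ describes evolving anomalies. The quantity $B_{\alpha,k}$ is nondecreasing in $\alpha$.

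## 2. Learning from arbitrary anomalies

In this section $P$ is known. We start with a single false-alarm rate. A *detector of level $\beta$* chooses, as a function of $x_{1:t-1}$, a test $\phi_t$ with $P\phi_t\le\beta$.

A *benchmark* is a measurable function $\Phi$ of finite sequences such that $\Phi(\emptyset)=0$ and inserting one point anywhere increases $\Phi$ by an amount in $[0,1]$. For example, $\sup_f\sum_t f(x_t)$ is a benchmark for any nonempty class of tests.

**Theorem 1** *For every $P$, every benchmark $\Phi$ and every $\beta\in(0,1]$,*
$$\min_{\phi}\ \sup_{T\ge0,\ x_{1:T}}\Big[\Phi(x_{1:T})-\sum_{t\le T}\phi_t(x_t)\Big]=\sup_\tau\ \mathbb E\big[\Phi(z_{1:\tau})-\beta\tau\big].\tag{1}$$
*The minimum is over detectors of level $\beta$, and $\tau\ge0$ ranges over bounded stopping times of $z_1,z_2,\dots$.*

In words, the adversary can do no better than to present normal data as anomalies and stop at a favourable moment. The optimal detector raises an alarm at $x$ with probability equal to the increase that $x$ causes in the value of the stopping problem. These increases telescope along every sequence, and their mean on normal data is at most $\beta$.

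To show that a benchmark can be met on all sequences, it is thus enough to examine normal data. This gives the next result. Both proofs are in Appendix A.

**Corollary 1** *Let $\alpha,\delta\in(0,1]$ and $(1+\delta)\alpha\le1$. There is a detector of level $(1+\delta)\alpha$ such that, for every sequence and every $k\ge0$,*
$$\sum_{t\le T}\phi_t(x_t)\ \ge\ B_{\alpha,k}(x_{1:T})-\frac{Ck}{\delta}\Big(d\log\frac2\alpha+\log\frac2\delta\Big).$$

For $k=0$ there is no error term. In expected detections, this detector is never behind the one-class method.

### 2.1 Combining false-alarm rates

Detectors built for different rates need not be nested, so they are not thresholds of a common score. Taking unions would restore nesting but would add up their false-alarm rates. The next theorem avoids this loss.

**Theorem 2** *Let $\phi^j$ be countably many detectors with levels $a_j>0$. Choose thresholds $b_j\in(a_j,1]$, weights $\pi_j>0$ with $\sum_j\pi_j\le1$, and integers $t_j\ge1$ such that only finitely many $t_j$ lie below any bound. There is a valid strategy such that, for every adversary and every $\eta\in(0,1)$, with probability at least $1-\eta$,*
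$$D_T(b_j)\ \ge\ \sum_{t\le T}\phi^j_t(x_t)-t_j-\frac{\log\big(1/(\pi_j\eta)\big)}{\log(b_j/a_j)}\qquad\text{for all } j \text{ and } T.$$

If the distribution of the next anomaly were known, its likelihood ratio would be optimal at all rates together. The gap between $a_j$ and $b_j$ strengthens this optimality to an exponential inequality. The minimax theorem then removes the need to know the distribution. Appendix B gives the details.

### 2.2 The whole ROC curve

Applying Theorem 2 to the detectors of Corollary 1 gives our main result, also proved in Appendix B.

**Theorem 3** *For every $P$, $\mathcal H$ and $s_0$ there is a valid strategy with the following property. For every adversary and every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$D_T\big((1+\delta)\alpha\big)\ \ge\ B_{\alpha,k}(x_{1:T})-\frac C\delta\Big[(kd+1)\log\frac2\alpha+(k+1)\log\frac2\delta+\log\frac1\eta\Big]\tag{2}$$
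*simultaneously for all $T\ge1$, all $k\ge0$ and all $\alpha,\delta\in(0,1]$.*

The error term does not depend on $T$. Against the one-class method it does not depend on $d$ either. The comparison test may differ from one rate to another, so the score competes with the ROC convex hull (Provost and Fawcett, 2001) of the entire model class.

For the area under the curve, put
$$\mathrm{AUC}_T=\frac1T\int_0^1D_T(\beta)\,d\beta,\qquad \mathrm{AUC}^*_T=\frac1T\int_0^1B_{\alpha,1}(x_{1:T})\,d\alpha .$$
The second quantity is at least the AUC of $s_0$ and of every score whose superlevel sets lie in $\mathcal H$, including scores trained on $x_{1:T}$ themselves. Since
$$T(1-\mathrm{AUC}_T)=(1+\delta)\int_0^1\big[T-D_T((1+\delta)\alpha)\big]\,d\alpha,$$
integrating (2) gives, for all $T$ and $\delta$,
$$1-\mathrm{AUC}_T\ \le\ (1+\delta)(1-\mathrm{AUC}^*_T)+\frac{C}{\delta T}\Big(d+\log\frac1{\delta\eta}\Big).\tag{3}$$
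Optimizing over $\delta$ yields
$$\mathrm{AUC}_T\ \ge\ \mathrm{AUC}^*_T-C\sqrt{\frac{d+\log(T/\eta)}{T}}.$$
If $\mathrm{AUC}^*_T=1$, the gap is at most $C(d+\log(1/\eta))/T$.

Not every anomaly has to be labelled. Suppose that the sequence is fixed and each anomaly is reported with probability $\varepsilon$, independently of everything else. Update the strategy only on reported anomalies. For the learner and for each fixed schedule, the expected number of detections among reported anomalies is $\varepsilon$ times that among all anomalies. Hence (2) holds in expectation, with $\log(1/\eta)$ removed and $C$ replaced by $C/\varepsilon$.

## 3. Implementation details

We now replace knowledge of $P$ by samples, and optimal stopping by a uniformly random stopping time. The class $\mathcal H$ is accessed through a *two-class oracle*, which returns a member of $\mathcal H$ with the smallest weighted number of errors on a finite labelled set.

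Fix a smallest rate $\alpha_0$, a slack $\delta\le1$, a failure probability $\eta$ and a horizon $T$. Put $\kappa=\delta/27$ and
$$\alpha_j=(1+\kappa)^j\alpha_0,\qquad a_j=(1+24\kappa)\alpha_j,\qquad b_j=(1+25\kappa)\alpha_j,\qquad \pi_j=\kappa\alpha_j/2,$$
for those $j\ge1$ with $b_j\le1$. Then $\sum_j\pi_j\le1$. For a large absolute constant $C_0$, define
$$N(\alpha,\kappa,\eta)=\Big\lceil\frac{C_0}{\alpha\kappa^2}\Big(d\log\frac2\alpha+\log\frac2{\kappa\eta}\Big)\Big\rceil,\tag{4}$$
and set $\eta_j=\eta\pi_j/(5T)$, $N_j=N(\alpha_j,\kappa,\eta_j)$, $n=\max_jN_j$ and $r_j=11\kappa\alpha_jN_j$.

Let $S$ be a normal sample of size $n$ with empirical distribution $\hat P$. Put
$$\mathcal K_j=\{f\in\mathcal F:\hat Pf\le(1+2\kappa)\alpha_j\},$$
and let $g_j$ be a threshold test with $\hat Pg_j=(1+2\kappa)\alpha_j$. Consider schedules that use tests from $\mathcal K_j$ on their intervals and $g_j$ elsewhere. Let $\Phi_j$ be the best number of detections of such a schedule after a charge of $r_j$ per interval.

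A second normal sample $z_1,\dots,z_n$ serves as the synthetic anomalies. Writing $z_{i:1}=(z_i,\dots,z_1)$, define
$$\phi^j_t(y)=\frac1{N_j}\sum_{i=0}^{N_j-1}\Big[\Phi_j(x_{1:t-1},y,z_{i:1})-\Phi_j(x_{1:t-1},z_{i:1})\Big].\tag{5}$$
Thus $y$ is suspicious if adding it to the known and synthetic anomalies increases the number that the model can detect.

> **Algorithm 1: Scoring with relabelled normal data**
>
> **Input:** normal samples $S$ and $z_{1:n}$; the score $s_0$; a two-class oracle.
>
> **Hyper-parameters:** $\alpha_0,\delta,\eta,T$.
>
> Set $w_j\leftarrow\pi_j$. In round $t$, draw a fresh normal reference sample $W_t$ of size $n$. To score a point $x$:
>
> 1. Let $Y$ be the list consisting of $x$ and $W_t$ in random order.
> 2. Evaluate each $\phi^j_t$ on $Y$. If its mean over $Y$ exceeds $a_j$, rescale it to have mean $a_j$.
> 3. Find distributions of $p\in\{b_j\}_j\cup\{1\}$, one for each $y\in Y$, that satisfy two conditions. First, $\Pr(p\le b_j)\le b_j$ for all $j$ when $y$ is uniform on $Y$. Second, for every $y\in Y$,
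> $$\mathbb E\Big[\sum_jw_j\,(b_j/a_j)^{\phi^j_t(y)-\mathbb I[p\le b_j]}\ \Big|\ y\Big]\le\sum_jw_j .$$
> 4. Draw $p$ from the distribution assigned to $x$.
>
> When $x_t$ is reported, set $w_j\leftarrow w_j\,(b_j/a_j)^{\phi^j_t(x_t)-\mathbb I[p_t\le b_j]}$, with the values from step 2.

Step 3 is a linear program, and it is always feasible by Lemma 3 in Appendix B.

**Theorem 4** *Algorithm 1 is valid for every $P$. Its samples have size*
$$n=O\Big(\frac{d\log(2/\alpha_0)+\log(2T/(\delta\eta))}{\alpha_0\delta^2}\Big).$$
*Each score takes $\mathrm{poly}(n,T)$ oracle calls and arithmetic operations, and one linear program of size $\mathrm{poly}(n)$. For every sequence $x_{1:T}$ chosen independently of the samples, with probability at least $1-\eta$,*
$$D_t\big((1+\delta)\alpha\big)\ \ge\ B_{\alpha,k}(x_{1:t})-\frac C\delta\Big[(kd+1)\log\frac2\alpha+(k+1)\log\frac{2T}{\delta\eta}\Big]$$
*for all $t\le T$, all $k\ge0$ and all $\alpha\in[\alpha_0,1]$.*

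The proof is in Appendix C. It shows that every oracle call minimizes, for some $\lambda\ge0$ and some of the known and synthetic anomalies,
$$\lambda\sum_{z\in S}h(z)+\sum_{\text{known }x_s}\big(1-h(x_s)\big)+\sum_{\text{synthetic }z_i}\big(1-h(z_i)\big).\tag{6}$$
These are the three terms of the OPE objective with the 0–1 loss. There are two changes. The synthetic anomalies come from the normal class, so no Monte-Carlo sampler is needed. The point being scored is also tried as a known anomaly.

## 4. Relation to other methods

Known anomalies are used for training by Borisyak et al. (2019) and Ruff et al. (2020), among others. Lau et al. (2025) prove convergence rates for classification against a fixed mixture of known and uniform anomalies. Neyman–Pearson classification (Cannon et al., 2002; Scott and Nowak, 2005) assumes i.i.d. anomalies and one prescribed rate. Kalan and Kpotufe (2024) show that its minimax excess error is generally of order $\sqrt{d/T}$, up to logarithms, for learners that return a member of $\mathcal H$. Comparing with the tests $f/(1+\delta)$ in (2) gives the same order on average over the rounds, with no excess false alarms, for adversarial anomalies and all rates together.

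The closest sequential model is prediction with abstention under adversarial injections (Goel et al., 2023). For realizable labels and a known clean distribution, Blanchard et al. (2026) obtain the optimal error $O(d\log T)$. Yu and Blanchard (2026) treat unknown distributions, and Montasser (2026) studies the agnostic case. Injections there may carry either label and are not identified, so our theorems do not replace those results. Our anomalies form one class, and we use this to obtain an exact value, agnostic bounds independent of $T$, and a full ranking. Srinivas (2025) studies short prediction intervals for arbitrary sequences. With Lebesgue measure in the role of $P$, that problem is a one-dimensional relative of Corollary 1.

Several ideas in the proofs come from earlier work.

- Theorem 1 is analogous to the characterization of achievable benchmarks for bit prediction by Cover (1965). Its proof uses the classical Snell envelope. Random play is also optimal in the experts game of Abernethy et al. (2008).
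- Formula (5) is a form of random playout (Rakhlin et al., 2012), related to following the perturbed leader (Kalai and Vempala, 2005). For classes with small bracketing numbers, one could instead reduce to finitely many experts, as in Haghtalab et al. (2020). We need no such cover.
- Theorem 2 follows the minimax pattern of Blackwell (1956) and of prediction with several loss functions (Chernov and Vovk, 2009). Inequality (10) is a central condition in the sense of van Erven et al. (2015). Serving all thresholds with one score is close in spirit to omniprediction (Gopalan et al., 2022).
- The validity of Algorithm 1 rests on the exchangeability argument of conformal prediction (Vovk et al., 2005).

## 5. Lower bounds

The leading terms of (2) and (3) cannot be improved, even when $P$ is known and computation is unrestricted.

**Theorem 5** *Let $d\ge1$, $\alpha\in(0,1/4]$ and $\delta\in(0,1]$. There are a distribution $P$ and a class $\mathcal H$ of VC dimension at most $d$ such that every valid strategy has a fixed sequence on which*
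$$\mathbb E\,D_T\big((1+\delta)\alpha\big)\ \le\ B_{\alpha,1}(x_{1:T})-\frac{c\,d\log(1/\alpha)}{\delta}.$$
*For $\alpha=1/4$ and $\delta\le1/4$, every valid strategy also has a fixed sequence on which*
$$\mathbb E[1-\mathrm{AUC}_T]\ \ge\ (1+\delta)(1-\mathrm{AUC}^*_T)+\frac{c\,d}{\delta T}.$$

The proof is in Appendix D. In particular, for $k=1$, $\alpha\le 1/4$ and $\delta\ge\alpha^d$, the expected number of extra misses in Theorem 3 is optimal up to a constant.

It is also necessary to use tests outside the model class. Let $P$ be concentrated at the origin of the plane, and let $\mathcal H$ be the half-planes. A half-plane that omits the origin contains at most one of $x$ and $-x$. So any mixture $\phi$ of half-planes of level $\beta$ has $\phi(x)+\phi(-x)\le1+\beta$.

The adversary maintains the open set of directions $v$ with $\langle v,x_s\rangle>0$ for all past anomalies. It takes a nonzero $x$ orthogonal to one such direction and presents whichever of $\pm x$ is less likely to be detected. Either choice keeps the set nonempty. The learner detects at most $(1+\beta)T/2$ anomalies, while one half-plane of level zero detects them all. No choice of training loss can therefore give a bound like (2) for a method that simply applies a fitted member of $\mathcal H$.

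## 6. Conclusion

A distribution for the normal class is enough to learn from anomalies that have none. One score can follow the better of the one-class and two-class ROC curves, at the cost of a slightly larger false-alarm rate and a number of extra misses that does not grow with time.

The results assume a stationary normal class and reports of anomalies after they are scored. The finite-sample algorithm also needs an exact training oracle, and its detection guarantee requires anomalies that do not depend on its samples. We have not evaluated it experimentally.

## Appendix A.

This appendix proves Theorem 1 and then derives Corollary 1 with the help of two lemmas.

**Proof of Theorem 1.** Let $R$ be the right side of (1). Run any detector of level $\beta$ on $z_1,z_2,\dots$. The partial sums of $\phi_t(z_t)-\beta$ form a supermartingale. For every bounded stopping time, therefore,
$$\mathbb E\Big[\Phi(z_{1:\tau})-\sum_{t\le\tau}\phi_t(z_t)\Big]\ge\mathbb E\big[\Phi(z_{1:\tau})-\beta\tau\big].$$
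So the left side of (1) is at least $R$.

For the converse, assume $R<\infty$. For a finite sequence $x$, define
$$V_0(x)=\Phi(x),\qquad V_{m+1}(x)=\max\big\{\Phi(x),\ \mathbb E\,V_m(x,z_1)-\beta\big\}.$$
The functions $V_m$ increase with $m$. By backward induction, $V_m(\emptyset)$ is the supremum of $\mathbb E[\Phi(z_{1:\tau})-\beta\tau]$ over $\tau\le m$.

We claim that $0\le V_m(x')-V_m(x)\le1$ whenever $x'$ is obtained from $x$ by one insertion. This holds for $m=0$. It passes from $m$ to $m+1$ because $(x',z_1)$ is also obtained from $(x,z_1)$ by one insertion, and expectations and maxima preserve both inequalities.

Hence $V=\lim_mV_m$ is finite everywhere and has the same insertion property. It satisfies $V\ge\Phi$ and $V(\emptyset)=R$. Monotone convergence gives $\mathbb E\,V(x,z_1)\le V(x)+\beta$. Therefore
$$\phi_t(y)=V(x_{1:t-1},y)-V(x_{1:t-1})$$
is a test of level at most $\beta$. On every sequence,
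$$\sum_{t\le T}\phi_t(x_t)=V(x_{1:T})-V(\emptyset)\ge\Phi(x_{1:T})-R.\qquad\blacksquare$$

Call $z_{1:N}$ *$(\alpha,\kappa)$-regular* if, for every $f\in\mathcal F$ and every interval $I\subseteq\{1,\dots,N\}$,
$$\Big|\sum_{i\in I}\big(f(z_i)-Pf\big)\Big|\le\kappa N(Pf+\alpha).\tag{7}$$

**Lemma 1** *Let $\alpha,\kappa,\eta\in(0,1]$ and $N\ge N(\alpha,\kappa,\eta)$, as defined in (4). Then $z_{1:N}$ is $(\alpha,\kappa)$-regular with probability at least $1-\eta/N$.*

**Proof.** By convexity it suffices to check (7) for $\mathcal H$ and the $\{0,1\}$-valued threshold tests. The latter form a chain, so the union has VC dimension $d'\le d+2$.

We use the following theorem of Li, Long and Srinivasan (2001). Let $\nu\in(0,1/2]$ and $\rho,\eta'\in(0,1)$. For a class of VC dimension at most $d'$, an i.i.d. sample of size at least $C(d'\log(1/\nu)+\log(1/\eta'))/(\nu\rho^2)$ satisfies
$$|\hat Ph-Ph|\le\rho(\nu+\hat Ph+Ph)\quad\text{for all }h$$
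with probability at least $1-\eta'$. With $\nu=\alpha/2$ and $\rho=\kappa/12$, this implies $|\hat Ph-Ph|\le\kappa(Ph+\alpha)/4$.

Apply it with $\eta'=\eta/(2N^2)$ to every prefix and suffix of length at least $N/2$. There are at most $2N$ of them. The sample size condition holds for large $C_0$. To absorb its $\log N$ term, use $\log N\le\xi N+\log(1/\xi)$ with $\xi$ a small multiple of $\alpha\kappa^2$.

A short prefix is the whole sample minus a long suffix, and every interval is a difference of two prefixes. Each interval sum is thus a signed sum of at most four controlled sums, which gives (7). $\blacksquare$

Next fix a class of tests $\mathcal K$, a test $g$ and a charge $r>0$. Define
$$\Gamma(x_{1:T})=\sup\ \sum_{l=1}^k\Big[\sum_{t\in I_l}(f_l-g)(x_t)-r\Big],\qquad\Phi(x_{1:T})=\sum_{t\le T}g(x_t)+\Gamma(x_{1:T}).\tag{8}$$
The supremum is over $k\ge0$, disjoint intervals $I_1,\dots,I_k$ and tests $f_l\in\mathcal K$. Call a sequence $z$ *quiet* if $\sum_{i\in I}(f-g)(z_i)\le r$ for all intervals $I$ and all $f\in\mathcal K$.

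**Lemma 2** *The function $\Phi$ in (8) is a benchmark. For all sequences $x$ and $z$,*
$$\Gamma(x)\le\Gamma(x,z)\le\Gamma(x)+|z|,$$
*where $|z|$ is the length of $z$. If $z$ is quiet, then $\Gamma(z)=0$ and $\Gamma(x,z)\le\Gamma(x)+r$.*

**Proof.** The value $\Phi$ is the best count of a schedule minus its charges. A schedule extends to an inserted point without a new interval and without losing detections. Deleting a point loses at most one detection. So $\Phi$ is a benchmark.

The first pair of inequalities follows by extending or restricting a schedule, since $f-g\le1$.

Suppose $z$ is quiet. An interval contained in $z$ contributes at most zero to (8), so $\Gamma(z)=0$. In a schedule for $(x,z)$, at most one interval meets both $x$ and $z$, and its part in $z$ contributes at most $r$. Removing that part and the intervals inside $z$ leaves a schedule for $x$. $\blacksquare$

**Proof of Corollary 1.** Take
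$$\mathcal K=\mathcal F_\alpha,\quad g=f^0_\alpha,\quad\kappa=\delta/8,\quad N=N(\alpha,\kappa,\delta\alpha/2),\quad r=4\kappa\alpha N.$$
Then $r\le C(d\log(2/\alpha)+\log(2/\delta))/\delta$. Since $Pf\le Pg=\alpha$ for $f\in\mathcal K$, every regular sequence of length $N$ is quiet.

Split $z_1,z_2,\dots$ into blocks of length $N$. For a bounded stopping time $\tau$, let $K=\lceil\tau/N\rceil$. Lemma 2 gives
$$\Gamma(z_{1:\tau})\le\Gamma(z_{1:KN})\le r(K-1)_++N\sum_{l=1}^K\mathbb I[\text{block } l\text{ is not quiet}].$$
The event $K\ge l$ depends only on earlier blocks. Also $(K-1)_+\le\tau/N$ and $K\le\tau$. By Lemma 1,
$$\mathbb E\,\Gamma(z_{1:\tau})\le\Big(\frac rN+\frac{\delta\alpha}2\Big)\mathbb E\tau=\delta\alpha\,\mathbb E\tau .$$
Wald's identity gives $\mathbb E\sum_{t\le\tau}g(z_t)=\alpha\,\mathbb E\tau$. So the right side of (1) is zero for $\beta=(1+\delta)\alpha$. Theorem 1 provides a detector whose count is always at least $\Phi$, and $\Phi\ge B_{\alpha,k}-kr$ for every $k$. $\blacksquare$

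## Appendix B.

We prove Theorems 2 and 3. The main step concerns a single round.

**Lemma 3** *Let $\mu$ be a distribution on a finite set $Y$. For finitely many $j$, let $\phi_j:Y\to[0,1]$ satisfy $\mu\phi_j\le a_j$, where $0<a_j<b_j\le1$, and let $w_j\ge0$. Put $\Lambda_j=b_j/a_j$. There is a randomized map $y\mapsto p\in\{b_j\}_j\cup\{1\}$ such that $\Pr_{y\sim\mu}(p\le\beta)\le\beta$ for all $\beta\ge 0$, and*
$$\mathbb E\Big[\sum_jw_j\Lambda_j^{\phi_j(y)-\mathbb I[p\le b_j]}\ \Big|\ y\Big]\le\sum_jw_j\qquad\text{for every }y\in Y.\tag{9}$$

**Proof.** The randomized maps satisfying the first condition form a polytope, and the left side of (9) is linear on it. By the minimax theorem, it suffices to find, for each distribution $Q$ on $Y$, a map in the polytope with
$$\mathbb E_{y\sim Q}\ \Lambda_j^{\phi_j(y)-\mathbb I[p\le b_j]}\le1\qquad\text{for all }j.\tag{10}$$

Order the points with $\mu(y)>0$ by decreasing $Q(y)/\mu(y)$. Give them consecutive subintervals of $(0,1]$ of lengths $\mu(y)$. Given $y$, draw $U$ uniformly from its interval, and put $U=0$ if $\mu(y)=0$. Let $p$ be the smallest allowed value that is at least $U$. Under $\mu$ the variable $U$ is uniform, so this map lies in the polytope.

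Fix $j$ and drop the index. Let $\psi(y)=\Pr(p\le b\mid y)$, so that $\mu\psi=b$. Let $\lambda\ge0$ be the ratio $Q/\mu$ at the point whose interval contains $b$. Then
$$\psi(y)>0\ \Rightarrow\ Q(y)\ge\lambda\mu(y),\qquad\psi(y)<1\ \Rightarrow\ Q(y)\le\lambda\mu(y).\tag{11}$$
Convexity gives $\Lambda^\phi\le1+(\Lambda-1)\phi$. Hence
$$\mathbb E\big[\Lambda^{\phi-\mathbb I[p\le b]}\mid y\big]\le\big(1+(\Lambda-1)\phi\big)\Big(1-\frac{\Lambda-1}\Lambda\psi\Big)=1+\frac{\Lambda-1}\Lambda\big[\Lambda\phi(1-\psi)-\psi(1-\phi)\big].$$
By (11), the $Q$-expectation of the last bracket is at most $\lambda$ times its $\mu$-expectation. The $\mu$-expectation equals
$$\Lambda\,\mu\phi-\mu\psi-(\Lambda-1)\,\mu(\phi\psi)\le\Lambda a-b=0.$$
This proves (10). $\blacksquare$

**Proof of Theorem 2.** Round $\phi^j_t$ down to a multiple of $2^{-t}$ and call the result $\tilde\phi^j_t$. Its level is still at most $a_j$. Put $\Lambda_j=b_j/a_j$ and
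$$G_{j,t}=\sum_{t_j\le s\le t}\big(\tilde\phi^j_s(x_s)-\mathbb I[p_s\le b_j]\big),\qquad M_t=\sum_j\pi_j\Lambda_j^{G_{j,t}}.$$

In round $t$, the vector $(\tilde\phi^j_t(x))_{j:\,t_j\le t}$ takes values in a finite set $Y$. Let $\mu$ be its distribution under $P$. Apply Lemma 3 to its coordinates with $w_j=\pi_j\Lambda_j^{G_{j,t-1}}$, and score points by the resulting map. Taking the lexicographically first solution makes this choice measurable. The strategy is valid.

Inequality (9) holds for every $y$, so it holds for whichever point the adversary chooses. The terms with $t_j>t$ do not change. Thus $M_t$ is a nonnegative supermartingale with $M_0\le1$. By Ville's inequality, with probability at least $1-\eta$ we have $M_T\le1/\eta$ for all $T$. On this event,
$$G_{j,T}\le\frac{\log(1/(\pi_j\eta))}{\log\Lambda_j}\quad\text{for all }j,T.$$
The rounds before $t_j$ cost at most $t_j-1$ detections, and rounding costs at most one more. $\blacksquare$

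**Proof of Theorem 3.** For $m\ge1$ and $i\ge2$, put $\lambda_m=1+2^{-m}$. Take the detector of Corollary 1 with rate $\lambda_m^{-i}$ and slack $2^{-m}$. Apply Theorem 2 to all these detectors, with
$$a_{m,i}=\lambda_m^{1-i},\qquad b_{m,i}=\lambda_m^{2-i},\qquad\pi_{m,i}=\frac{2^{-m}}{i(i-1)},\qquad t_{m,i}=m+i .$$

Work on the event of Theorem 2, and fix $\alpha$ and $\delta$. If $(1+\delta)\alpha\ge1$, the left side of (2) is $T$ and there is nothing to prove. Otherwise choose $m$ with $\delta/14<2^{-m}\le\delta/7$, and the largest $i$ with $\lambda_m^{-i}\ge\alpha$. Then
$$\lambda_m^{2-i}<\lambda_m^3\alpha\le(1+\delta)\alpha<1.$$
So $i\ge3$ and $D_T((1+\delta)\alpha)\ge D_T(b_{m,i})$.

Since $\log\lambda_m\ge\delta/28$, we have $i\le28\log(1/\alpha)/\delta$. The loss in Theorem 2 is therefore at most
$$m+i+\frac{28}\delta\Big(m\log2+2\log i+\log\frac1\eta\Big)\le\frac C\delta\Big(\log\frac2\alpha+\log\frac2\delta+\log\frac1\eta\Big).$$
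By Corollary 1 and monotonicity of $B_{\alpha,k}$ in $\alpha$, detector $(m,i)$ has count at least
$$B_{\alpha,k}(x_{1:T})-\frac{Ck}\delta\Big(d\log\frac2\alpha+\log\frac2\delta\Big).$$
Adding the two losses gives (2). $\blacksquare$

## Appendix C.

**Proof of Theorem 4.** The function $\Phi_j$ is the benchmark (8) built from $(\mathcal K_j,g_j,r_j)$. Hence (5) takes values in $[0,1]$. After step 2, Lemma 3 applies with $\mu$ uniform on $Y$, so step 3 is feasible. The bound on $n$ follows from (4).

*Validity.* Condition on $S$, on $z_{1:n}$ and on the earlier rounds. A fresh normal point is exchangeable with $W_t$, so its position in $Y$ is uniform given $Y$. The first condition of step 3 then gives $\Pr(p\le\beta)\le\beta$ for all $\beta$.

*Computation.* Dynamic programming reduces the evaluation of $\Phi_j$ on a sequence $(y_i)$ to finding $\sup_{f\in\mathcal K_j}\sum_{i\in I}f(y_i)$ for each interval $I$. By linear programming duality, this supremum equals
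$$\min_{\lambda\ge0}\Big\{\lambda n(1+2\kappa)\alpha_j+\max_h\Big[\sum_{i\in I}h(y_i)-\lambda\sum_{z\in S}h(z)\Big]\Big\},$$
where $h$ ranges over $\mathcal H$ and the $\{0,1\}$-valued threshold tests. The maximum over $\mathcal H$ is one oracle call of the form (6). The maximum over threshold tests is found by sorting. The minimum is attained at zero or at a breakpoint, and breakpoints are fractions with numerator at most $|I|$ and denominator at most $n$. Polynomially many calls therefore suffice.

*Consequences of regularity.* Fix $j$ and write $\alpha,N,r,g,\mathcal K,\Phi$ for the objects with index $j$. By Lemma 1, both $S$ and $z_{1:N}$ are $(\alpha,\kappa)$-regular except with probability $2\eta_j$. Assume that they are.

Regularity of $S$ gives $|\hat Pf-Pf|\le\kappa(Pf+\alpha)$ on $\mathcal F$. Since $\kappa\le1/27$, it follows that
$$\mathcal F_\alpha\subseteq\mathcal K,\qquad Pf\le(1+5\kappa)\alpha\ \text{ for } f\in\mathcal K,\qquad Pg\ge\alpha.\tag{12}$$
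For $f\in\mathcal K$, the right side of (7) is now at most $3\kappa\alpha N$. As $g\in\mathcal K$, regularity of $z_{1:N}$ gives, for every interval $I$,
$$\sum_{i\in I}(f-g)(z_i)\le11\kappa\alpha N=r,\qquad\sum_{i\le N}g(z_i)\le(1+8\kappa)\alpha N.\tag{13}$$
In particular, $z_{i:1}$ is quiet for every $i\le N$.

*Detections.* Summing (5) over rounds and applying Lemma 2,
$$\sum_{s\le t}\phi^j_s(x_s)=\frac1N\sum_{i=0}^{N-1}\big[\Phi(x_{1:t},z_{i:1})-\Phi(z_{i:1})\big]\ge\Phi(x_{1:t}).\tag{14}$$

*No rescaling occurs.* Fix $t\le T$ and write $x=x_{1:t-1}$. For $0\le i<N$, let
$$\Delta_i=\Phi(x,z_{i+1:1})-\Phi(x,z_{i:1})\in[0,1],\qquad m_i=\mathbb E[\Delta_i\mid S,z_{1:i}].$$
These are defined without assuming regularity. Since $x$ is fixed, $\sum_im_i=N\,P\phi^j_t$. By convexity,
$$\mathbb E\big[e^{-\kappa\Delta_i}\mid S,z_{1:i}\big]\le1-(1-e^{-\kappa})m_i\le\exp\Big(-\frac{\kappa m_i}{1+\kappa}\Big).$$
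So $\exp\big(\frac{\kappa}{1+\kappa}\sum_i m_i-\kappa\sum_i\Delta_i\big)$ has expectation at most one. By Markov's inequality, except with probability $e^{-\kappa^2\alpha N}\le\eta_j$,
$$\sum_im_i\le(1+\kappa)\Big(\sum_i\Delta_i+\kappa\alpha N\Big).$$
On the regular event, Lemma 2 and (13) give
$$\sum_i\Delta_i=\Phi(x,z_{N:1})-\Phi(x)\le(1+19\kappa)\alpha N.$$
Together these yield $P\phi^j_t\le(1+\kappa)(1+20\kappa)\alpha\le(1+22\kappa)\alpha$.

The sample $W_t$ is independent of $\phi^j_t$. By Bernstein's inequality, the mean of $\phi^j_t$ on $W_t$ is at most $(1+23\kappa)\alpha$, except with probability $e^{-n\kappa^2\alpha/5}\le\eta_j$. Adding $x_t$ raises the mean by at most $1/n\le\kappa\alpha$. The mean on $Y$ is then at most $a_j$, so step 2 changes nothing when $x_t$ is scored.

Over all $j$ and $t$, the exceptional events have total probability at most $\sum_j(2+2T)\eta_j\le4\eta/5$.

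*Combining the rates.* By step 3, $\sum_jw_j$ is a nonnegative supermartingale that starts at no more than one. Except with probability $\eta/5$, it never exceeds $5/\eta$. Since $\log(b_j/a_j)\ge\kappa/2$, inequality (14) gives, for all $j$ and $t\le T$,
$$D_t(b_j)\ge\Phi_j(x_{1:t})-\frac2\kappa\log\frac5{\pi_j\eta}.$$

Now let $\alpha\ge\alpha_0$ be arbitrary. We may assume $(1+\delta)\alpha<1$. Choose $j$ with $\alpha<\alpha_j\le(1+\kappa)\alpha$. Then $b_j\le(1+27\kappa)\alpha=(1+\delta)\alpha$, so $j$ belongs to the grid.

By (12), $\mathcal F_\alpha\subseteq\mathcal K_j$ and $Pg_j>\alpha$. Threshold tests are totally ordered, so $g_j\ge f^0_\alpha$. Hence $\Phi_j\ge B_{\alpha,k}-kr_j$. Substituting the values of $r_j$ and $\pi_j$ completes the proof. $\blacksquare$

## Appendix D.

**Proof of Theorem 5.** Let $P$ be uniform on $\{1,\dots,d\}\times[0,1)$. In each of the $d$ rows, mark $q=\lfloor1/\alpha\rfloor\ge4$ disjoint cells of length $\alpha$. A member of $\mathcal H$ selects one cell in each row, and so has level $\alpha$. No two points of one row are shattered, so the VC dimension is at most $d$.

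Present $T$ normal points as anomalies, where $T$ is an independent Poisson variable with mean $d\mu/\alpha$. The cell counts are independent Poisson variables with mean $\mu$. Write $X_1,\dots,X_q$ for those of one row, and put $M=\max_{h\in\mathcal H}\sum_th(x_t)$. Then
$$\mathbb E\big[M-(1+\delta)\alpha T\big]=d\,\gamma(\mu),\qquad\gamma(\mu)=\mathbb E\max_iX_i-(1+\delta)\mu.\tag{15}$$
Put $u=\log q/(200\delta)$. We show that $\gamma(\mu)\ge0.03u$ for some $\mu$.

If $u<1$, take $\mu=1/(2q)$. Then $\gamma(\mu)\ge1-e^{-1/2}-1/4>0.03$.

If $u\ge1$, take $\mu=u/(50\delta)$. Then $4u^2/\mu=\log q$ and $\mu+2u\le5u^2$. For an integer $l\in[\mu+u,\mu+2u]$, the bound $l!\le e\sqrt l\,(l/e)^l$ gives
$$\Pr(X_1=l)\ge\frac{\exp(-(l-\mu)^2/\mu)}{e\sqrt l}\ge\frac1{e\sqrt5\,uq}.$$
There are at least $u/2$ such integers, so $\Pr(X_1\ge\mu+u)\ge0.08/q$. It follows that
$$\Pr\Big(\max_{i\ge2}X_i\ge\mu+u\Big)\ge1-e^{-0.06}>0.05.$$
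By Jensen's inequality in $X_1$,
$$\mathbb E\max_iX_i=\mu+\mathbb E\Big(\max_{i\ge2}X_i-X_1\Big)_+\ge\mu+\mathbb E\Big(\max_{i\ge2}X_i-\mu\Big)_+\ge\mu+0.05u .$$
Since $\delta\mu=0.02u$, we obtain $\gamma(\mu)\ge0.03u$.

Thus (15) is at least $c\,d\log(1/\alpha)/\delta$. A valid strategy has $\mathbb E\,D_T((1+\delta)\alpha)\le(1+\delta)\alpha\,\mathbb ET$ on this random sequence, and $B_{\alpha,1}\ge M$. Averaging gives a fixed sequence satisfying the first claim.

For the second claim, take $\alpha=1/4$ and use the construction with $4\delta$ in place of $\delta$. The cells cover the space, so $M\ge T/4$. Mixing the best member of $\mathcal H$ with the constant tests gives
$$T\,\mathrm{AUC}^*_T\ge\frac T2+\frac12\Big(M-\frac T4\Big).$$
Also $T(1-\mathrm{AUC}_T)=\sum_tp_t$. Therefore
$$T(1-\mathrm{AUC}_T)-(1+\delta)\,T(1-\mathrm{AUC}^*_T)\ \ge\ \sum_{t\le T}\Big(p_t-\frac12\Big)+\frac12\Big(M-(1+4\delta)\frac T4\Big),$$
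where both sides are read as zero if $T=0$. The first term on the right has nonnegative expectation by validity. The second has expectation at least $c\,d/\delta$ by (15). Averaging again gives the required fixed sequence. $\blacksquare$
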